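# Sectorial monotone operators and the length of iterations in convex programming

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 47H05, 47H09, 90C25.

**Abstract**

We study a three point inequality for maximal monotone operators, a nonlinear form of the sector condition for matrices. In finite dimension, it is necessary and sufficient for the resolvent iteration with constant parameter to have length bounded by a fixed multiple of the initial distance to the solution set, uniformly over all Euclidean norms and all attainable right-hand sides. In any Hilbert space, it is equivalent to a uniform $O(1/n)$ bound for the $n$-th step, and when it fails the uniform rate is of order $n^{-1/2}$. No constraint qualification, error bound or potential is assumed.

The results apply to cyclic projections onto any number $m$ of closed convex sets with a common point. The displacement in the $n$-th complete sweep is $o(1/n)$ in Hilbert space. In $\mathbb R^d$, the sum of these displacements is at most $c_d\,m\log(2m)$ times the initial distance to the intersection. For $d\ge2$, this is optimal in $m$ up to the logarithm.

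# 1 Introduction

Let $H$ be a real Hilbert space and let $h_i:H\to\,]-\infty,+\infty]$, $i=1,\dots,m$, be proper, convex and lower semicontinuous. The constraints of a convex program define the sets

$$C_i=\{x\in H;\ h_i(x)\le0\},\qquad C=C_1\cap\dots\cap C_m, \tag{1.1}$$

and we suppose $C\ne\emptyset$. Put $h=\max_i h_i$. Tiba [17] obtained the Lagrange multiplier rule, for continuous data, from the constraint qualification

$$\forall M\subset H \text{ bounded},\ \exists c_M>0:\quad h(x)\ge c_M\operatorname{dist}(x,C),\quad\forall x\in M\setminus C; \tag{1.2}$$

see also Tiba and Zălinescu [18]. His argument combines Minty's theorem with the following observation: under (1.2), the resolvent of $\partial h_+$ with a large parameter carries a given point into $C$ in one step.

If (1.2) fails, or if the constraints are treated one at a time, the resolvents have to be iterated. We ask how far the iterates travel, and for which maximal monotone operators this can be bounded without any condition like (1.2).

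We consider two iterations. The first is the repeated form of equation (2.1) of [17]:

$$F(x_{k+1}-x_k)+\lambda Ax_{k+1}\ni\lambda f. \tag{1.3}$$

Here $A\subset H\times H$ is maximal monotone, $f\in\operatorname{ran}A$, and $\lambda>0$ is fixed. The operator $F$ is the duality mapping of an equivalent Hilbert norm $|x|_F=(Fx,x)^{1/2}$. The second is the method of cyclic projections

$$x_{k+1}=P_m\cdots P_1x_k, \tag{1.4}$$

where $P_i$ is the projection onto $C_i$.

For a general $A$, the $n$-th step of (1.3) is $O(n^{-1/2})$, and the exact worst case was found by Gu and Yang [13]. The sum of the steps may be infinite, even in the plane (Section 5).

When $A$ is a subdifferential in $\mathbb R^d$, the length is bounded by a multiple of the diameter of the orbit. This goes back to Manselli and Pucci [14] for gradient curves, and is due to Daniilidis, David, Durand-Cartagena and Lemenant [9] for the iteration. The proofs use the fact that the orbits are self-contracted, a notion extended to other norms by Stepanov and Teplitskaya [16]. Böhm and Daniilidis [6] treated in this way the proximal gradient method, averaged projections, and (1.4) for $m=2$.

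For $m\ge3$, the method (1.4) has no variational structure, as shown by Baillon, Combettes and Cominetti [2], and in general its orbits are not self-contracted. The length bounds known to us in this case come from regularity assumptions of the type (1.2), Bauschke and Borwein [4], and depend on their constants.

To state our hypothesis, we associate with two triples $\mathbf a=(a^1,a^2,a^3)$ and $\mathbf x=(x^1,x^2,x^3)$ of points of $H$ the numbers

$$\begin{aligned}\Gamma(\mathbf a,\mathbf x)&=(a^1,x^2-x^3)+(a^2,x^3-x^1)+(a^3,x^1-x^2),\\ E(\mathbf a,\mathbf x)&=e_{12}+e_{13}+e_{23},\qquad e_{ij}=(a^i-a^j,x^i-x^j).\end{aligned} \tag{1.5}$$

For $\sigma\ge1$, we call $A$ *$\sigma$-sectorial* if it is monotone and

$$|\Gamma(\mathbf a,\mathbf x)|\le\sigma E(\mathbf a,\mathbf x)\qquad\text{whenever } a^i\in Ax^i,\ i=1,2,3. \tag{1.6}$$

We call it *sectorial* if this holds for some $\sigma$. For $\sigma=1$, (1.6) is exactly 3-cyclic monotonicity, so every subdifferential satisfies it. For linear operators it is the usual sector condition on the numerical range. It is also satisfied by the angle-bounded operators of Brezis and Browder [8], and it is preserved by sums and inverses.

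We prove that (1.6) implies, for the iteration (1.3),

$$|x_n-x_{n-1}|_F\le\frac{2^8\sigma}{n}\operatorname{dist}_F(x_0,A^{-1}f), \tag{1.7}$$

and, if $\dim H=d<\infty$,

$$\sum_{k\ge0}|x_{k+1}-x_k|_F\le c_d\,\sigma\log(2\sigma)\operatorname{dist}_F(x_0,A^{-1}f). \tag{1.8}$$

Conversely, if either estimate holds with a constant independent of $F$, $\lambda$, $f$ and $x_0$, then $A$ is sectorial. Both estimates are also valid for (1.4), with $\sigma=m$ and with $C$ as solution set.

Section 2 proves (1.7) for a class of mappings which contains the resolvents of sectorial operators and is closed under composition. In Section 3, we show that for nonexpansive mappings in finite dimension an $O(1/n)$ estimate, valid on every arc of an orbit, already bounds the length. This takes the place of the missing potential and gives (1.8). Section 4 proves the converse by means of Minty's theorem. The last section contains a differential criterion for (1.6), the application to (1.4), and examples showing the role of the assumptions.

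We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $H$, and $c_d$ for constants depending only on $d$. For a sequence $(x_k)$ we put

$$a_k=x_k-x_{k+1},\qquad v_k=|a_k|,\qquad D(p,q)=\operatorname{diam}\{x_p,\dots,x_q\}.$$

Along an orbit of a nonexpansive mapping, $v_k$ is nonincreasing.

# 2 Sectorial operators and their resolvents

In this section $H$ is any Hilbert space. The bilinear form $E$ is symmetric and positive semidefinite. The bilinear form $\Gamma$ is skew-symmetric, and

$$\begin{gathered}\Gamma(\mathbf a,\mathbf x)=(a^1-a^3,x^2-x^3)-(a^2-a^3,x^1-x^3),\\ \Gamma(\mathbf a,\mathbf x)^2\le E(\mathbf a,\mathbf a)E(\mathbf x,\mathbf x).\end{gathered} \tag{2.1}$$

Expanding $e_{12}$, we also get

$$2(a^1-a^3,x^2-x^3)=\Gamma(\mathbf a,\mathbf x)+e_{13}+e_{23}-e_{12}. \tag{2.2}$$

For $T:H\to H$ we put

$$\Delta(x,y)=|x-y|^2-|Tx-Ty|^2,\qquad\Delta(\mathbf x)=\sum_{i<j}\Delta(x^i,x^j).$$

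Let $\sigma\ge1$. We write $T\in\mathcal S(\sigma)$ if, for all points $x,y$ and all triples $\mathbf x$,

$$|(x-Tx)-(y-Ty)|^2\le\sigma\Delta(x,y), \tag{2.3}$$

$$|\Gamma(\mathbf x-T\mathbf x,\mathbf x)|\le\sigma\Delta(\mathbf x). \tag{2.4}$$

Such a mapping is nonexpansive. If $\mathbf a=\mathbf x-T\mathbf x$, then $2e_{ij}=\Delta(x^i,x^j)+|a^i-a^j|^2$, so that $0\le e_{ij}\le\sigma\Delta(x^i,x^j)$. By (2.2) and (2.4),

$$|(a^1-a^3,x^2-x^3)|\le\sigma\Delta(\mathbf x). \tag{2.5}$$

**Proposition 2.1** *(i) If $A$ is maximal monotone and $\sigma$-sectorial, then $(I+\lambda A)^{-1}\in\mathcal S(\sigma)$ for every $\lambda>0$.*

*(ii) If $g:H\to\mathbb R$ is convex with $L$-Lipschitz gradient and $0<\gamma<2/L$, then $I-\gamma\nabla g\in\mathcal S(2/(2-\gamma L))$.*

*(iii) If $T_1\in\mathcal S(\sigma_1)$ and $T_2\in\mathcal S(\sigma_2)$, then $T_2T_1\in\mathcal S(\sigma_1+\sigma_2)$.*

*(iv) The class $\mathcal S(\sigma)$ is convex.*

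**Proof** (i) The resolvent $T$ is defined everywhere, by Minty's theorem. For $a=x-Tx\in\lambda A(Tx)$ and $b=y-Ty\in\lambda A(Ty)$, we have

$$\Delta(x,y)=|a-b|^2+2(a-b,Tx-Ty).$$

Both terms are nonnegative, which gives (2.3). For $\mathbf a=\mathbf x-T\mathbf x$, the equality $\Gamma(\mathbf a,\mathbf a)=0$ yields

$$|\Gamma(\mathbf a,\mathbf x)|=|\Gamma(\mathbf a,T\mathbf x)|\le\sigma E(\mathbf a,T\mathbf x)\le\sigma\Delta(\mathbf x).$$

(ii) Let $a=\gamma\nabla g(x)$, $b=\gamma\nabla g(y)$ and $e=(a-b,x-y)$. The Baillon–Haddad theorem [3] states that $|a-b|^2\le\gamma Le$. Hence $\Delta(x,y)=2e-|a-b|^2\ge(2-\gamma L)e$, and (2.3) follows. So does (2.4), because $\gamma\nabla g$ is 1-sectorial.

(iii) Let $\mathbf y=T_1\mathbf x$, $\mathbf a=\mathbf x-\mathbf y$ and $\mathbf b=\mathbf y-T_2\mathbf y$. Denote by $\Delta_1$ and $\Delta_2$ the quantities $\Delta$ for $T_1$ at $\mathbf x$ and for $T_2$ at $\mathbf y$. Their sum is the corresponding quantity for $T_2T_1$ at $\mathbf x$. We have

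$$\Gamma(\mathbf a+\mathbf b,\mathbf x)=\Gamma(\mathbf a,\mathbf x)+\Gamma(\mathbf b,\mathbf y)+\Gamma(\mathbf b,\mathbf a).$$

By (2.1), (2.3) and (2.4), the absolute value of this sum is at most

$$\big(\sqrt{\sigma_1\Delta_1}+\sqrt{\sigma_2\Delta_2}\big)^2\le(\sigma_1+\sigma_2)(\Delta_1+\Delta_2).$$

This is (2.4). The last inequality, used for a pair of points together with the triangle inequality, gives (2.3).

(iv) The left-hand sides of (2.3) and (2.4) are convex in $T$, and $\Delta$ is concave in $T$. □

The next result says that an orbit cannot wind for long without slowing down.

**Proposition 2.2** *Let $T\in\mathcal S(\sigma)$ and $x_k=T^kx_0$. If $p<q$ and $v_{q-1}\ge v_p/2$, then*

$$(q-p)v_p\le2^{11}\sigma D(p,q), \tag{2.6}$$

*and, for every fixed point $z$ of $T$,*

$$(q-p)^2v_p^2\le2^{12}\sigma^2\big(|x_p-z|^2-|x_q-z|^2\big). \tag{2.7}$$

**Proof** We may take $p=0$. For every integer $l\ge1$, telescoping gives

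$$\sum_{k\ge0}\Delta(x_k,x_{k+l})\le|x_0-x_l|^2\le l^2v_0^2. \tag{2.8}$$

Define

$$Q_k(l)=(a_k,x_k-x_{k+l}),\qquad r(l)=\sum_{k\ge0}\Big|Q_k(l)-\sum_{i=0}^{l-1}v_{k+i}^2\Big|.$$

Then $r(1)=0$, and

$$Q_k(2l)-Q_k(l)-Q_{k+l}(l)=(a_k-a_{k+l},x_{k+l}-x_{k+2l}).$$

We estimate the right-hand side by (2.5) for the triple $(x_k,x_{k+2l},x_{k+l})$ and sum over $k$. By (2.8), we obtain $r(2l)\le2r(l)+6\sigma l^2v_0^2$. By induction,

$$r(l)\le3\sigma l^2v_0^2\qquad\text{if } l \text{ is a power of } 2. \tag{2.9}$$

Suppose first that $q\ge64\sigma$. Choose a power of two $l\ge1$ with $q/(128\sigma)<l\le q/(64\sigma)$. Since $v_k\ge v_0/2$ for $k<q$, (2.9) gives

$$\Sigma:=\sum_{k=0}^{q-l-1}Q_k(l)\ge\frac{ql}{8}v_0^2-3\sigma l^2v_0^2\ge\frac{ql}{16}v_0^2+\sigma l^2v_0^2. \tag{2.10}$$

On the other hand, $\Sigma\le qv_0D(0,q)$. Thus $lv_0\le16D(0,q)$, and (2.6) follows.

Let $Tz=z$ and $\phi_k=|x_k-z|^2$, so that $\Delta(x_k,z)=\phi_k-\phi_{k+1}$. Inequality (2.5) for the triple $(z,x_{k+l},x_k)$ gives

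$$Q_k(l)\le\sigma\big[\Delta(x_k,z)+\Delta(x_{k+l},z)+\Delta(x_k,x_{k+l})\big].$$

Therefore $\Sigma\le2\sigma(\phi_0-\phi_q)+\sigma l^2v_0^2$. Comparing with (2.10), we get $qlv_0^2\le32\sigma(\phi_0-\phi_q)$, and (2.7) follows.

Now suppose that $q<64\sigma$. Then (2.6) holds because $v_0\le D(0,q)$. By (2.3), $v_k^2\le\sigma(\phi_k-\phi_{k+1})$. Hence $qv_0^2\le4\sigma(\phi_0-\phi_q)$, which implies (2.7). □

**Theorem 2.1** *Let $T\in\mathcal S(\sigma)$ and $x_k=T^kx_0$. Then*

$$(q-p)v_{q-1}\le2^{12}\sigma D(p,q),\qquad0\le p<q. \tag{2.11}$$

*If $z$ is a fixed point of $T$, then*

$$\sum_{k\ge0}(k+1)v_k^2\le2^{15}\sigma^2|x_0-z|^2. \tag{2.12}$$

*In this case $nv_{n-1}\le2^8\sigma|x_0-z|$ for all $n\ge1$, and $nv_n\to0$.*

**Proof** For (2.11) we may assume $v_{q-1}>0$. For each $j\ge0$, the indices $k\in[p,q[$ with $2^jv_{q-1}\le v_k<2^{j+1}v_{q-1}$ are consecutive. By (2.6), their number is at most $2^{11-j}\sigma D(p,q)/v_{q-1}$. Summing over $j$ proves (2.11).

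For (2.12) we may assume $v_0>0$. Let $N_j$ be the number of indices $k$ with $2^{-j-1}v_0<v_k\le2^{-j}v_0$, and put $u_j=2^{-j}N_jv_0$. By (2.7), each $N_j$ is finite and

$$\sum_ju_j^2\le2^{14}\sigma^2|x_0-z|^2.$$

Then (2.12) follows from

$$\sum_k(k+1)v_k^2\le\sum_j4^{-j}v_0^2N_j\sum_{i\le j}N_i=\sum_{i\le j}2^{i-j}u_iu_j\le2\sum_ju_j^2.$$

Since $v_k$ is nonincreasing, the first $n$ terms of the series in (2.12) add up to at least $n^2v_{n-1}^2/2$. The terms with $n/2\le k\le n$ add up to at least $n^2v_n^2/4$. This gives the last two assertions. □

**Remark** Let $A$ be linear, $w=e^{2\pi i/3}$ and $\zeta=x^1+wx^2+w^2x^3$. In the complexification of $H$, the number $(A\zeta,\zeta)$ has real part $E/2$ and imaginary part of modulus $\sqrt3\,|\Gamma|/2$. This explains our terminology.

A monotone operator is angle-bounded in the sense of [8] if $(a^1-a^2,x^2-x^3)\le\alpha e_{13}$ for all triples in its graph; see also [3]. The left-hand side equals $(\Gamma+e_{13}-e_{12}-e_{23})/2$, so such an operator is sectorial.

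**Remark** For semigroups generated by subdifferentials, the $O(1/t)$ estimate is the smoothing effect of Brezis [7]. Condition (2.3) and its behaviour under composition belong to the usual calculus of averaged mappings [5].

Proposition 2.1 (iii) and Theorem 2.1 are nonlinear counterparts of results on products of orthogonal projections onto subspaces, Delyon and Delyon [12], Badea and Seifert [1]. These rely on spectral methods, for which (2.9) is our substitute. For proximal gradient steps, the rate $o(1/n)$ can be found in Davis and Yin [11].

# 3 Finite length

In this section $H$ has finite dimension $d$. We begin with a known fact about nearly self-contracted sequences. It is the discrete form of a result of Daniilidis, Deville and Durand-Cartagena [10], and the mean width argument originates in [14]. We give the proof in order to have an explicit constant.

**Proposition 3.1** *Suppose that $y_0,\dots,y_\nu\in H$ satisfy*

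$$|y_s-y_t|\le|y_r-y_t|+\frac1{2d}|y_r-y_s|,\qquad r<s<t. \tag{3.1}$$

*Then*

$$\sum_{s=1}^\nu|y_s-y_{s-1}|\le4(8\sqrt d)^{d+1}\operatorname{diam}\{y_0,\dots,y_\nu\}.$$

**Proof** Put $\mu=1/(2d)$ and $\rho=1/(4\sqrt d)$. Fix $r<\nu$ such that $\delta=|y_{r+1}-y_r|>0$. For $s>r+1$, (3.1) gives $\delta\le2|y_s-y_r|+\mu\delta$. Thus $|y_s-y_r|\ge\delta/4$ for every $s>r$.

Let $u_s=(y_s-y_r)/|y_s-y_r|$ for $s>r$. Squaring (3.1), we find $(u_s,u_t)\ge-\mu$. Let $w$ be the point of least norm in the convex hull of the $u_s$. By Carathéodory's theorem, it is a convex combination of at most $d+1$ of them, with weights $\alpha_i$. Hence

$$|w|^2\ge(1+\mu)\sum_i\alpha_i^2-\mu\ge\frac{1-\mu d}{d+1}\ge4\rho^2.$$

By the choice of $w$, we have $(w/|w|,u_s)\ge|w|\ge2\rho$. Consequently, every $\xi$ in the ball of center $w/|w|$ and radius $\rho$ satisfies

$$(\xi,y_s-y_r)\ge\rho\delta/4,\qquad s>r. \tag{3.2}$$

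The functions $\psi_r(\xi)=\min_{s\ge r}(\xi,y_s)$ are nondecreasing in $r$. By (3.2), $\psi_{r+1}-\psi_r\ge\rho|y_{r+1}-y_r|/4$ on a ball of radius $\rho$ contained in $\{|\xi|\le2\}$. On the latter set, $\psi_\nu-\psi_0$ is at most twice the diameter. Integrating over it and summing over $r$, we get

$$\frac{\rho^{d+1}}4\sum_{s=1}^\nu|y_s-y_{s-1}|\le2^{d+1}\operatorname{diam}\{y_0,\dots,y_\nu\}.$$

□

An orbit of a nonexpansive mapping need not satisfy (3.1). However, a point reached after the orbit has slowed down enough is almost a fixed point, relative to the earlier motion. This allows us to extract a subsequence which satisfies (3.1) and still accounts for the whole length.

**Theorem 3.1** *Let $T$ be a nonexpansive mapping of a subset of $H$ into itself, and let $x_k=T^kx_0$. Suppose that, for some $K\ge1$,*

$$(q-p)v_{q-1}\le KD(p,q),\qquad0\le p<q. \tag{3.3}$$

*Then, for every $N\ge1$,*

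$$\sum_{k=0}^{N-1}v_k\le68\,(8\sqrt d)^{d+1}K\log_2(76dK)\,D(0,N). \tag{3.4}$$

**Proof** Put $\eta=1/(38d)$, $\varepsilon=\eta/K$ and $\ell=\lceil\log_2(1/\varepsilon)\rceil$. Let $p_0=0$, and let $p_{b+1}$ be the first $k>p_b$ with $v_k\le\varepsilon v_{p_b}$. If there is no such $k$, then $p_{b+1}$ and all later terms are $+\infty$. We call $[p_b,p_{b+1}[$ the $b$-th block.

We first bound the length inside a block. If $v_{p_b}>0$, the block splits into at most $\ell$ intervals on each of which $v_k$ varies by a factor of at most $2$. Applying (3.3) to each of them gives

$$\sum_{k=p_b}^{q-1}v_k\le2K\ell\,D(p_b,q)\qquad\text{for finite } q\in[p_b,p_{b+1}]. \tag{3.5}$$

This is trivially true if $v_{p_b}=0$.

Next, we compare points separated by a whole block. For any $k$ and $n$,

$$|x_{k+1}-x_n|\le|x_{k+1}-x_{n+1}|+v_n\le|x_k-x_n|+v_n.$$

Let $i\le j\le p_b$ and $n\ge p_{b+1}$. If $i<j$, then $v_n\le\varepsilon v_{j-1}$, and (3.3) gives $(j-i)v_n\le\eta D(i,j)$. Therefore

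$$|x_j-x_n|\le|x_i-x_n|+\eta D(i,j),\qquad i\le j\le p_b,\ n\ge p_{b+1}. \tag{3.6}$$

The same bound holds for $|x_k-x_n|$ whenever $i\le k\le j$. Hence $D(i,j)\le2|x_i-x_n|+2\eta D(i,j)$. Since $\eta\le1/6$,

$$D(i,j)\le3|x_i-x_n|,\qquad i\le j\le p_b,\ n\ge p_{b+1}. \tag{3.7}$$

We now choose the subsequence. Let $\nu$ be the largest integer with $p_{2\nu}\le N$, and let $k_0=0$. For $s=1,\dots,\nu$, choose $k_s\in[p_{2s-1},p_{2s}]$ so that $|x_{k_s}-x_{k_{s-1}}|$ is maximal. Put $y_s=x_{k_s}$ and $\delta_s=|y_s-y_{s-1}|$. By (3.7),

$$D(k_{s-1},p_{2s-1})\le3|y_{s-1}-x_{p_{2s}}|\le3\delta_s.$$

The points $x_k$ with $p_{2s-1}\le k\le p_{2s}$ lie within $\delta_s$ of $y_{s-1}$. Thus

$$D(k_{s-1},p_{2s})\le4\delta_s. \tag{3.8}$$

Since $k_{s-1}\le p_{2s-2}$, (3.5) and (3.8) show that the blocks $2s-2$ and $2s-1$ together have length at most $16K\ell\delta_s$. The indices in $[p_{2\nu},N[$ lie in at most two further blocks. Therefore

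$$\sum_{k=0}^{N-1}v_k\le4K\ell\Big(D(0,N)+4\sum_{s=1}^\nu\delta_s\Big). \tag{3.9}$$

It remains to verify (3.1). Let $r<s<t$. As $k_{s-1}\le p_{2s-2}$ and $k_s\ge p_{2s-1}$, (3.7) gives

$$D(k_r,k_{s-1})\le3|y_r-y_s|.$$

It follows that $\delta_s\le|y_s-y_r|+|y_r-y_{s-1}|\le4|y_r-y_s|$. With (3.8), we obtain

$$D(k_r,k_s)\le D(k_r,k_{s-1})+4\delta_s\le19|y_r-y_s|.$$

Finally, $k_s\le p_{2s}$ and $k_t\ge p_{2s+1}$, so (3.6) yields

$$|y_s-y_t|\le|y_r-y_t|+19\eta|y_r-y_s|.$$

This is (3.1). Proposition 3.1 gives $\sum\delta_s\le4(8\sqrt d)^{d+1}D(0,N)$. Inserting this in (3.9) and using $\ell\le\log_2(76dK)$, we get (3.4). □

**Remark** The converse is immediate. If every arc of the orbit has length at most $K$ times its diameter, then (3.3) holds, because $v_k$ is nonincreasing.

**Theorem 3.2** *Let $\dim H=d<\infty$, and let $T\in\mathcal S(\sigma)$ have a nonempty set $Z$ of fixed points. Then every orbit converges to a point of $Z$, and*

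$$\sum_{k\ge0}|T^{k+1}x_0-T^kx_0|\le c_d\,\sigma\log(2\sigma)\operatorname{dist}(x_0,Z). \tag{3.10}$$

**Proof** By (2.11), condition (3.3) holds with $K=2^{12}\sigma$. For $z\in Z$, the orbit stays in the ball of center $z$ and radius $|x_0-z|$. Hence $D(0,N)\le2\operatorname{dist}(x_0,Z)$, and (3.10) follows from (3.4). The orbit converges, and its limit is fixed because $T$ is continuous. □

**Corollary 3.1** *Let $\dim H=d<\infty$, let $A$ be maximal monotone and $\sigma$-sectorial, and let $f\in\operatorname{ran}A$. Then every sequence (1.3) satisfies (1.8). The same bound holds for the length, in the norm $|\cdot|_F$, of the semigroup trajectory*

$$Fx'(t)+Ax(t)\ni f,\quad t\ge0,\qquad x(0)=x_0\in\overline{\operatorname{dom}A}.$$

**Proof** For the scalar product $(Fx,y)$, the operator $B=F^{-1}(A-f)$ is maximal monotone and $\sigma$-sectorial, since $\Gamma$ and $E$ keep their values. The sequence (1.3) is an orbit of $(I+\lambda B)^{-1}$. Proposition 2.1 (i) and Theorem 3.2 give (1.8).

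The trajectory is continuous and is given by the exponential formula $x(t)=\lim_n(I+\frac tnB)^{-n}x_0$, Brezis [7]. Thus its values at finitely many rational times are limits of points of the sequence (1.3) with $\lambda=1/j!$, as $j\to\infty$. The bound (1.8) does not depend on $\lambda$, so it passes to the limit. □

# 4 Necessity

Here $H$ is again any Hilbert space. We show that an operator which violates (1.6) looks like a rotation in a suitable norm. We first describe a single triple.

**Proposition 4.1** *Let $[x^i,a^i]$, $i=1,2,3$, belong to a monotone operator, and suppose that $|\Gamma|>E$. Then the $x^i$ are not collinear.*

*Take their centroid as origin. Give their plane $\Pi$ the scalar product $(\cdot,\cdot)_\Pi$ in which they are unit vectors forming an equilateral triangle. Then*

$$(a^i,u)=(b+Sx^i+\omega Rx^i,u)_\Pi,\qquad u\in\Pi, \tag{4.1}$$

*where $b\in\Pi$, $S$ is symmetric, $R$ is a rotation of $\Pi$ through a right angle, and*

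$$\|S\|\le E/3,\qquad\omega=|\Gamma|/(3\sqrt3).$$

**Proof** If $x^i=x^3+s_iu$, the pairs $[s_i,(a^i,u)]$ form a monotone subset of $\mathbb R\times\mathbb R$. Such a set is cyclically monotone, which gives $|\Gamma|\le E$. Hence the points are not collinear.

The functionals $(a^i,\cdot)$ are represented on $\Pi$ by three vectors, and there is an affine mapping taking the $x^i$ to these vectors. Splitting its linear part into symmetric and skew parts gives (4.1). We orient $R$ so that $\omega\ge0$. The sides of the triangle have length $\sqrt3$, and (2.1) gives

$$|\Gamma|=2\omega|(R(x^1-x^3),x^2-x^3)_\Pi|=3\sqrt3\,\omega.$$

Let $\tau\pm s$, with $s\ge0$, be the eigenvalues of $S$. Then $e_{ij}=3(\tau+s\cos2\theta_{ij})$, where $\theta_{ij}$ is the angle between $x^i-x^j$ and an eigenvector for $\tau+s$. The angles $2\theta_{ij}$ are equally spaced modulo $2\pi$. Their cosines therefore have sum zero, and the least of them is at most $-1/2$. Since $e_{ij}\ge0$, we get $E=9\tau$ and $s\le2\tau$. Thus $\|S\|=\tau+s\le E/3$. □

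For a maximal monotone operator $A$, define

$$\rho_n(A)=\sup\frac{|x_n-x_{n-1}|_F}{\operatorname{dist}_F(x_0,A^{-1}f)}.$$

The supremum is taken over all sequences (1.3), that is, over all $F$, $\lambda>0$, $f\in\operatorname{ran}A$ and $x_0\notin A^{-1}f$. An empty supremum is $0$.

**Theorem 4.1** *If $A$ is maximal monotone and not sectorial, then*

$$\rho_n(A)^2\ge\frac1n\Big(1-\frac1n\Big)^{n-1}>\frac1{en},\qquad n\ge2. \tag{4.2}$$

**Proof** Let $0<\varepsilon\le1/9$. Choose a triple in the graph with $|\Gamma|>2E/\varepsilon$, and apply Proposition 4.1. Let $\pi$ be the orthogonal projection of $H$ onto $\Pi$. For $\Lambda>0$, define $F$ by

$$(Fx,y)=(\pi x,\pi y)_\Pi+\Lambda^2(x-\pi x,y-\pi y).$$

Extend $R$ by zero on $\Pi^\perp$; it is then skew for the new scalar product. By (4.1),

$$F^{-1}a^i=b+Sx^i+\omega Rx^i+\Lambda^{-2}(a^i-\pi a^i).$$

The last term has new norm $|a^i-\pi a^i|/\Lambda$, and $\|S\|/\omega\le\sqrt3E/|\Gamma|<\varepsilon$.

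From now on we use only the new scalar product. For $\Lambda$ large, the maximal monotone operator $B=\omega^{-1}(F^{-1}A-b)$ satisfies

$$Rx^i+\eta^i\in Bx^i,\qquad|\eta^i|\le\varepsilon,\qquad i=1,2,3. \tag{4.3}$$

We claim that every maximal monotone $B$ satisfying (4.3), with any $\varepsilon\le1$, has the property

$$|(I+\lambda B)^{-1}(u+\lambda Ru)-u|\le2\sqrt\varepsilon,\qquad u\in\Pi,\ |u|\le\tfrac12,\ 0<\lambda\le1. \tag{4.4}$$

By Minty's theorem, there is $[x,a]\in B$ with $x+\lambda a=u+\lambda Ru$. This equation can be written as

$$\lambda(a-Rx)=(I+\lambda R)(u-x).$$

Since $B$ is monotone and $R$ is skew, (4.3) gives

$$(a-Rx,x-x^i)\ge(\eta^i,x-x^i)\ge-\varepsilon(|x-u|+2).$$

The point $u$ lies in the triangle. Averaging these inequalities with its barycentric coordinates, we obtain

$$|x-u|^2=-\lambda(a-Rx,x-u)\le\varepsilon(|x-u|+2).$$

Hence $|x-u|\le2$, and then $|x-u|\le2\sqrt\varepsilon$. This proves (4.4).

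Taking $u=0$ and $\lambda=1$, we find $z$ with $-z\in Bz$ and $|z|\le2\sqrt\varepsilon$. The operator $B'=B+z$ vanishes at $z$, and it satisfies (4.3) with $\varepsilon'=3\sqrt\varepsilon\le1$. Moreover,

$$B'=\omega^{-1}F^{-1}(A-f),\qquad f=F(b-\omega z)\in Az.$$

Thus the orbits of the resolvents of $B'$ are sequences of the form (1.3).

Take $\lambda=(n-1)^{-1/2}$ and $x_0\in\Pi$ with $|x_0|=1/2$. Put

$$x_k=(I+\lambda B')^{-k}x_0,\qquad u_k=(I+\lambda R)^{-k}x_0.$$

Then $u_k\in\Pi$ and $|u_k|=\frac12(1+\lambda^2)^{-k/2}$. By (4.4) and the nonexpansiveness of the resolvent, $|x_k-u_k|\le2k\sqrt{\varepsilon'}$. Since $|u_n-u_{n-1}|=\lambda|u_n|$, it follows that

$$\Big(\frac12+2\sqrt\varepsilon\Big)\rho_n(A)\ge|x_n-x_{n-1}|\ge\frac\lambda2(1+\lambda^2)^{-n/2}-4n\sqrt{\varepsilon'}.$$

Letting $\varepsilon\to0$ gives $\rho_n(A)^2\ge\lambda^2(1+\lambda^2)^{-n}$, which is (4.2). □

**Corollary 4.1** *For a maximal monotone operator $A$ in a Hilbert space, the following are equivalent:*

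*(i) $A$ is sectorial;*

*(ii) $\sup_nn\rho_n(A)<\infty$;*

*(iii) $\rho_n(A)\le(en)^{-1/2}$ for at least one $n\ge2$.*

*If $\dim H<\infty$, they are also equivalent to:*

*(iv) there is $M$ such that, for all $F$, $\lambda>0$, $f\in\operatorname{ran}A$ and $x_0$, the sequence (1.3) satisfies*

$$\sum_{k\ge0}|x_{k+1}-x_k|_F\le M\operatorname{dist}_F(x_0,A^{-1}f).$$

**Proof** Assume (i). Proposition 2.1 (i) and Theorem 2.1, applied to $F^{-1}(A-f)$ in the norm $|\cdot|_F$, give (1.7) and hence (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 4.1.

In finite dimension, (i) implies (iv) by Corollary 3.1. Finally, (iv) implies (ii) because the steps are nonincreasing. □

**Remark** Gu and Yang [13] proved that the middle term of (4.2) is the exact worst case over the class of all maximal monotone operators. Thus every single operator which is not sectorial realizes this worst case, once the norm and the right-hand side are allowed to vary. There are no intermediate uniform rates between $n^{-1}$ and $n^{-1/2}$.

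# 5 Examples and applications

For smooth operators, (1.6) can be checked on the derivative.

**Proposition 5.1** *Let $A:H\to H$ be of class $C^1$. If $A$ is $\sigma$-sectorial, then so is $A'(x)$ for every $x$. If every $A'(x)$ is $\sigma$-sectorial, then $A$ is $288\sigma$-sectorial.*

**Proof** For the first assertion, apply monotonicity and (1.6) to points $x+tu^i$, divide by $t^2$ and let $t\to0$.

For the second, note that $A$ is monotone. It suffices to consider a triple with $|\Gamma|>E$. We use Proposition 4.1 and work in the scalar product of $\Pi$. For $x\in\Pi$, let $\bar A(x)\in\Pi$ represent the functional $(Ax,\cdot)$, and put

$$G(x)=\bar A(x)-b-\omega Rx.$$

The mapping $G$ is monotone, and $|G(x^i)|\le E/3$. For $|x|\le1/4$,

$$(G(x),x^i-x)\le(G(x^i),x^i-x)\le5E/12.$$

The triangle contains the disc of center $x$ and radius $1/4$, so $|G(x)|\le2E$.

Let $N$ be the mean of $G'$ over the disc $\{|x|\le1/4\}$. By the divergence theorem, $\|N\|\le16E$. The operator $\omega R+N$ is the mean of $\bar A'$ over this disc, and is therefore $\sigma$-sectorial. We test it on the triple $\mathbf x$, for which $E(\mathbf x,\mathbf x)=9$ and $E(R\mathbf x,\mathbf x)=0$. By (2.1),

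$$|\Gamma|=\omega|\Gamma(R\mathbf x,\mathbf x)|\le|\Gamma(N\mathbf x,\mathbf x)|+\sigma E(N\mathbf x,\mathbf x)\le9(1+\sigma)\|N\|\le288\sigma E.$$

□

We now return to the constraints (1.1), treated one at a time.

**Theorem 5.1** *Let $\varphi_1,\dots,\varphi_m$ be proper, convex and lower semicontinuous on a Hilbert space $H$. Put $T_i=(I+\partial\varphi_i)^{-1}$ and $T=T_m\cdots T_1$. Suppose that the set $Z$ of fixed points of $T$ is nonempty, and let $x_k=T^kx_0$. Then*

$$|x_n-x_{n-1}|\le\frac{2^8m}{n}\operatorname{dist}(x_0,Z),\qquad n|x_n-x_{n-1}|\to0. \tag{5.1}$$

*If $\dim H=d<\infty$, then also*

$$\sum_{k\ge0}|x_{k+1}-x_k|\le c_d\,m\log(2m)\operatorname{dist}(x_0,Z). \tag{5.2}$$

*If $C\ne\emptyset$ and each $\varphi_i$ is either the indicator function of $C_i$ or a positive multiple of $(h_i)_+$, then $Z=C$. For the method (1.4), with $C\ne\emptyset$, we have in any dimension*

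$$\max_i\operatorname{dist}(x_n,C_i)^2\le2m\operatorname{dist}(x_0,C)\,|x_n-x_{n-1}|=o(1/n). \tag{5.3}$$

**Proof** Subdifferentials are 1-sectorial, so $T\in\mathcal S(m)$ by Proposition 2.1. Theorems 2.1 and 3.2 give (5.1) and (5.2).

For the indicated choices of $\varphi_i$, the fixed points of $T_i$ form the set $C_i$. Let $z\in C$, $y_0=x$ and $y_i=T_iy_{i-1}$. By (2.3) with $\sigma=1$,

$$\sum_{i=1}^m|y_i-y_{i-1}|^2\le|x-z|^2-|Tx-z|^2\le2|x-z|\,|x-Tx|. \tag{5.4}$$

If $Tx=x$, all the $y_i$ coincide, and $x\in C$. Thus $Z=C$.

For projections, $y_i\in C_i$, so $\operatorname{dist}(Tx,C_i)\le\sum_j|y_j-y_{j-1}|$. Take $x=x_{n-1}$, and let $z$ be the projection of $x_0$ onto $C$. Then $|x-z|\le\operatorname{dist}(x_0,C)$, and (5.3) follows from (5.4) and the Cauchy–Schwarz inequality. □

**Remark** Estimates (5.1) and (5.2) also cover sets without a common point, provided that a limit cycle exists. For closed subspaces, the rate in (5.3) was obtained by Reich and Zalas [15].

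By Proposition 2.1, estimates (5.1) and (5.2) hold, with $m$ replaced by the corresponding $\sigma$, for any mapping which has a fixed point and is built by finitely many compositions and convex combinations from proximal steps and the gradient steps of Proposition 2.1 (ii). This includes relaxed projections with parameters in $]0,2[$, and sweeps which contain a step for the objective function.

**Example** The dependence on $m$ in (5.2) is optimal up to the logarithm. In the plane, let $C_j$ be the line through $0$ at angle $j\pi/m$, for $j=1,\dots,m$ and $m\ge3$. Take $x_0=(1,0)$. Then $x_k=(-q)^kx_0$, where

$$q=\cos^m(\pi/m)\ge1-\frac{\pi^2}{2m}.$$

The length is $(1+q)/(1-q)\ge2m/\pi^2$, while $\operatorname{dist}(x_0,C)=1$. When $q>1/2$, we have $|x_1-x_2|>|x_0-x_2|$, so the orbit is not self-contracted. We do not know whether the logarithm in (3.10) and (5.2) can be removed.

**Example** Without a constraint qualification, the length in (5.2) has to be measured between complete sweeps. In the plane, let

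$$C_1=\{(s,t);\ t\ge s^2\},\qquad C_2=\{(s,t);\ t\le0\}.$$

Starting from $(1,0)$, we get $x_k=(s_k,0)$ with $s_k=s_{k+1}(1+2s_{k+1}^2)$. Since $s_k\to0$, the series $\sum s_k^2$ diverges. But $|P_1x_k-x_{k+1}|=s_{k+1}^2$, so the polygon through all the intermediate points has infinite length.

**Example** Let $M$ be a $d\times d$ matrix such that $(Mx,x)\ge0$, with equality only when $Mx=0$. Its skew part $W$ vanishes on the kernel of its symmetric part. Hence, for some $c$,

$$|(Wu,w)|\le c\,(Mu,u)^{1/2}(Mw,w)^{1/2}.$$

By (2.1), $M$ is $\max(1,c)$-sectorial. The same holds for the maximal monotone operator $M+\partial\varphi$, for every proper, convex, lower semicontinuous $\varphi$.

Corollary 3.1 therefore applies to the evolution variational inequality $x'+Mx+\partial\varphi(x)\ni f$. Whenever an equilibrium exists, the trajectories have length at most a constant times the initial distance to the set of equilibria. The constant depends on $M$, but not on $\varphi$ or $f$.

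**Example** Monotonicity alone does not give finite length, even for a convergent orbit in the plane $H=\mathbb C$. For $r>0$, let $B_r$ be the inverse of the monotone operator $a\mapsto-ia+r\,\partial|\cdot|(a)$. Then $B_rx=\beta_r(|x|)x$, where $\beta_r(t)=0$ for $t\le r$ and

$$\beta_r(t)=\frac{s(r+is)}{t^2},\qquad s=\sqrt{t^2-r^2},\qquad t>r.$$

We have $|\beta_r|\le1$. For $t\ge2r$, we also have $0\le\operatorname{Re}\beta_r(t)\le(2r/t)\operatorname{Im}\beta_r(t)$.

Let $r_0=1/4$, $r_{j+1}=r_j^2$ and $A=\sum_jr_jB_{r_j}$. This operator is continuous and monotone, hence maximal monotone. It has the form $Ax=\beta(|x|)x$, with $|1+\beta(t)|>1$ for $t>0$. Put $x_k=(I+A)^{-k}(1)$ and $t_k=|x_k|$. Then $x_k=(1+\beta(t_{k+1}))x_{k+1}$, so $t_k$ decreases to $0$.

For $t\le r_j$ we have $|\beta(t)|\le r_j/2$. For $r_j/2\le t\le r_j$ we also have $\operatorname{Re}\beta(t)\le4r_j|\beta(t)|$. Thus, when $t_{k+1}\in[r_j/2,r_j]$ and $\beta=\beta(t_{k+1})$,

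$$t_k-t_{k+1}\le t_{k+1}\big(\operatorname{Re}\beta+|\beta|^2/2\big)\le5r_j|x_k-x_{k+1}|.$$

The last $t_k$ which is at least $r_j/2$ does not exceed $9r_j/16$. These steps therefore decrease $t_k$ by at least $r_j/4$ in all, and their total length is at least $1/20$. The intervals $[r_j/2,r_j]$ are disjoint, so the orbit has infinite length.

**Example** Finite dimension is needed in Theorem 3.2, as is already known for gradient flows. In $\ell^2$, let $Te_j=(1-2^{-j})e_j$, $j\ge1$. This is the resolvent of the gradient of a convex quadratic function, so $T\in\mathcal S(1)$.

Take $x_0=\sum_je_j/j$ and put $q_j=(1-2^{-j})^{2^j}\in[1/4,1/e]$. The $j$-th coordinate shows that

$$|x_{2^j}-x_{2^{j+1}}|\ge\frac{q_j-q_j^2}{j}\ge\frac3{16j}.$$

Hence the length is infinite, although the estimates of Theorem 2.1 hold.
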